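# The cost of a small ensemble in sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble estimators recover the central subspace from the conditional means of $m$ transformations of the response. We determine how much signal the best ensemble of size $m$ is guaranteed to keep. Suppose that the central subspace has dimension $d$, and that each of its directions is detected with strength at least $\sigma$ by some bounded transformation. If $m\ge d$, the $d$th eigenvalue of the gradient outer product matrix can be kept at order $\sigma^2$. If $m<d$, the guarantee is governed by the tail of the predictor at radius $c_{m+1}/\sigma$, where $c_k$ is the mean absolute value of a coordinate on the unit sphere of $\mathbb R^k$. For a normal predictor it equals $\exp\{-(c_{m+1}^2/2+o(1))/\sigma^2\}$. We prove that this constant is exact for every $m\ge2$, and for $m=1$ when $d\le4$. The same law holds for the minimum average variance criterion. It also gives the sample size needed to establish the structural dimension from a response coarsened to $m+1$ levels.

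## 1. Introduction

Sufficient dimension reduction [Li (1991), Cook (1998)] looks for a few linear combinations of a predictor $X$ that carry all its information about a response $Y$. The target is the central subspace $\mathcal S_{Y|X}$, the smallest subspace such that $Y$ is independent of $X$ given the projection of $X$ on it. Its dimension $d$ is called the structural dimension. The central mean subspace [Cook and Li (2002)] plays the same role for $E(Y|X)$. It can be estimated by minimum average variance estimation (MAVE) or by the outer product of gradients (OPG) [Xia et al. (2002)].

Transforming the response connects the two subspaces. Building on Zhu and Zeng (2006), Xia (2007) and Wang and Xia (2008), Yin and Li (2011) proposed pooling the MAVE or OPG criteria of $m$ transformed responses $f_1(Y),\ldots,f_m(Y)$, drawn from a sufficiently rich family. Their Theorem 2.2 states that the resulting central mean subspaces almost surely span $\mathcal S_{Y|X}$ once the ensemble size $m$ is large enough. On empirical grounds they favored bounded transformations, and many of them. The construction has since been carried over to conditional variance estimators [Fertl and Bura (2022)], responses in metric spaces [Zhang, Xue and Li (2021)] and neural networks [Tang and Li (2024)].

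Earlier work on small ensembles asks whether they span the central subspace. Sliced inverse regression with $H$ slices finds at most $H-1$ directions. On the other hand, Portier and Delyon (2011, Theorem 4.3) showed that the second inverse moment of a single transformation can find all $d$, under conditions on the predictor and a coverage condition. Damian, Lee and Bruna (2025) observed that one transformation need not suffice for their spectral statistic, and used a kernel instead. None of these results says how strongly the directions appear when they do appear, although this is what decides whether they can be detected.

In this paper we ask how much signal must be given up in order to use only $m$ transformations. A rank count does not answer the question, because a single conditional mean can depend on all $d$ directions. Suppose that for each direction of the central subspace there is some $|f|\le1$ such that $E[f(Y)|X]$ has root mean square derivative at least $\sigma$ in that direction. Let $\Lambda_m(\sigma)$ be the $d$th eigenvalue of the OPG matrix of the best ensemble of size $m$, in the least favorable smooth regression of this kind. For $m\ge d$ we have $\Lambda_m(\sigma)\ge\sigma^2/(4d)$. For $2\le m<d$ and a standard normal predictor, we prove that

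$$
\lim_{\sigma\to0}\sigma^2\log\Lambda_m(\sigma)=-\frac{c_{m+1}^2}{2},
\qquad
c_k=\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k+1)/2)}. \tag{1}
$$

The limit is $-1/8$ for $m=2$, and it behaves like $-1/(\pi m)$ for large $m$. Formula (1) also holds for $m=1$ when $d\le4$. In the remaining case, $m=1$ and $d\ge5$, we obtain the order of $\log\Lambda_1(\sigma)$ but not the constant.

Formula (1) is an instance of a general law: an ensemble of size $m<d$ may see nothing of some direction until the predictor reaches distance $c_{m+1}/\sigma$ from the origin, and a well chosen ensemble never has to look farther. This differs from the exponential decay found by Huang, Tian and Lin (2023) for sliced inverse regression, which occurs as $d$ grows. Here $d$ is fixed, and the exponential loss disappears when $m$ passes from $d-1$ to $d$.

Section 2 sets up the problem and treats $m\ge d$. Section 3 constructs a least favorable regression. Section 4 gives an algebraic description of regressions in which every small ensemble misses a direction, and Section 5 uses it to prove the main theorem. Section 6 treats random ensembles and order determination, and Section 7 closes with a discussion.

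## 2. The signal of an ensemble

Let $B_0$ be an orthonormal basis matrix of $\mathcal S_{Y|X}$. Every conditional mean is a function of $B_0^\top X$, and the nonzero eigenvalues of an OPG matrix do not change when $X$ is replaced by $B_0^\top X$. We make this replacement, so that $X\in\mathbb R^d$. The response may be discrete or continuous, and of any dimension.

Write $|\cdot|$ for the Euclidean norm, $B_R$ for the closed ball of radius $R$ about the origin, and $\|\phi\|=\{E\phi(X)^2\}^{1/2}$. Let $\partial_v$ denote differentiation along $v$. For a unit vector $v$, let $Q_v=I_d-vv^\top$.

Let $\mathfrak U$ be the set of measurable functions of the response with values in $[-1,1]$, and put $\mu_f(x)=E[f(Y)|X=x]$. An *ensemble of size $m$* is a vector $F=(f_1,\ldots,f_m)\in\mathfrak U^m$. Thus a complex transformation such as $e^{\iota ty}$ counts as two. Define

$$
M(F)=\sum_{l=1}^m E[\nabla\mu_{f_l}(X)\nabla\mu_{f_l}(X)^\top],\qquad \lambda(F)=\lambda_{\min}\{M(F)\},
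$$

$$
\Delta(F)=\inf_{|v|=1}\sum_{l=1}^m E\operatorname{var}[\mu_{f_l}(X)\mid Q_vX].
$$

The matrix $M(F)$ is the population version of the OPG ensemble matrix. The number $\Delta(F)$ is the least increase in the population MAVE criterion caused by dropping one direction. It is the gap that cross validation must detect in order to choose dimension $d$ over $d-1$.

**Definition 2.1.** The *signal* of the regression of $Y$ on $X$ is

$$
s=\inf_{|v|=1}\ \sup_{f\in\mathfrak U}\|\partial_v\mu_f\|.
$$

The transformation in this definition may depend on the direction, so $s$ describes what an unlimited ensemble can see. It is unchanged by one-to-one transformations of $Y$, and $\lambda(F)\le ms^2$ for every $F\in\mathfrak U^m$.

We use the following conditions, with a fixed constant $L\ge1$.

**(C1)** *Predictor*: $X$ has a density $\rho$ and finite moments of all orders.

**(C2)** *Conditional distribution*: for every $f\in\mathfrak U$, the function $\mu_f$ is three times continuously differentiable, and its derivatives of orders 1, 2 and 3 at $x$ have operator norm at most $L(1+|x|)^L$.

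**(C3)** *Tail*: $\rho$ is positive and continuous, and $-\log\rho(x)\sim\gamma|x|^\alpha$ as $|x|\to\infty$, for some $\alpha,\gamma>0$.

Condition (C1) is assumed throughout, and (C3) only where stated. The standard normal density has $\alpha=2$ and $\gamma=1/2$. We write $\underline\rho(R)=\inf_{B_R}\rho$.

Keeping $\rho$ fixed, let $\mathcal R(\sigma)$ be the class of conditional distributions of $Y$ given $X$ that satisfy (C2) and have $s\ge\sigma$. The quantities to be determined are

$$
\Lambda_m(\sigma)=\inf_{\mathcal R(\sigma)}\sup_{F\in\mathfrak U^m}\lambda(F),
\qquad
\Delta_m(\sigma)=\inf_{\mathcal R(\sigma)}\sup_{F\in\mathfrak U^m}\Delta(F).
$$

Both are nondecreasing in $m$. The letter $C$ denotes positive constants that may change from line to line. They depend only on $d,m,L,\rho$ and, where it appears, $\varepsilon$.

Ensembles of size $d$ are handled by the classical maximal determinant argument of Auerbach.

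**Theorem 2.1.** *Every regression in $\mathcal R(\sigma)$ has an ensemble $F\in\mathfrak U^d$ with $\lambda(F)\ge\sigma^2/(4d)$.*

*Proof.* Let $\mathcal K$ be the set of vectors $E[\phi(X)\nabla\mu_f(X)]$ with $\|\phi\|\le1$ and $f\in\mathfrak U$. It is bounded, and $\sup_{b\in\mathcal K}v^\top b\ge\sigma$ for every unit vector $v$. In particular it spans $\mathbb R^d$.

Choose $b_1,\ldots,b_d\in\mathcal K$ whose determinant has at least half the largest possible absolute value. Let $F$ consist of the corresponding transformations. By Cramer's rule, every $b\in\mathcal K$ equals $\sum_l t_lb_l$ with $|t_l|\le2$. Therefore

$$
\sigma\le2\sum_l|v^\top b_l|\le2\sum_l\|\partial_v\mu_{f_l}\|\le2\{d\,v^\top M(F)v\}^{1/2}. \qquad\square
$$

## 3. A least favorable regression

If $e$ is uniform on the unit sphere of $\mathbb R^k$, then $E|e^\top b|=c_k|b|$, with $c_k$ as in (1). The sequence $c_k$ is decreasing, and $c_2=2/\pi$, $c_3=1/2$, $c_4=4/(3\pi)$. We need two more facts about it.

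**Lemma 3.1.** *The following assertions are true.*

1. *For every $k$ and $\theta>0$ there are unit vectors $e_1,\ldots,e_J\in\mathbb R^k$, summing to zero, such that for all $b\in\mathbb R^k$,*
$$
(c_k-\theta)|b|\le J^{-1}\sum_{i=1}^J|e_i^\top b|\le(c_k+\theta)|b|.
$$
2. *For every $q\ge1$, we have $\{\max(2q,3)\}^{-1/2}\le c_{q+1}$.*

*Proof.* (1) Take a large uniform sample from the sphere, together with its negatives. The law of large numbers holds uniformly over $|b|=1$ because the averages are 1-Lipschitz in $b$.

(2) For $q=1$ the claim is $3^{-1/2}\le2/\pi$. Put $a_k=2(k-1)c_k^2$. Then $a_3=1$ and $a_4=32/(3\pi^2)>1$. The identity $c_{k+2}=kc_k/(k+1)$ gives $a_{k+2}/a_k=k^2/(k^2-1)>1$. Hence $a_{q+1}\ge1$ for all $q\ge2$. $\square$

The idea of the construction is to make the class probabilities of a categorical response affine in $m+1$ coordinates, on as large a ball as positivity allows. On that ball each transformation sees only one linear combination of those coordinates.

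**Theorem 3.1.** *Let $1\le m<d$, $0<\varepsilon<c_{m+1}$ and $r=(c_{m+1}-\varepsilon)/\sigma$. For all sufficiently small $\sigma$, the class $\mathcal R(\sigma)$ contains a regression with the following property. For every $F\in\mathfrak U^m$ there is a unit vector $v$ such that*

$$
\mu_{f_l}(x)=\mu_{f_l}(Q_vx),\qquad |x|\le r,\quad l=1,\ldots,m, \tag{2}
$$

*and both $\lambda(F)$ and $\Delta(F)$ are at most $4mP(|X|>r)$. The response takes a finite number of values, which does not depend on $\sigma$.*

*Proof.* Put $k=m+1$ and write $x=(x',x'')$ with $x'\in\mathbb R^k$. Choose $0<\theta<1/2$ with $(1-\theta)^3(c_k-\theta)\ge c_k-\varepsilon$, and set

$$
R=(1-\theta)^2(c_k-\theta)/\sigma.
$$

Then $r\le(1-\theta)R$. Take $e_1,\ldots,e_J$ from Lemma 3.1. Let $\psi:\mathbb R^k\to\mathbb R^k$ be smooth and compactly supported, with $|\psi|\le1$ and $\psi(u)=u$ for $|u|\le1-\theta$. Define

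$$
\begin{aligned}
P(Y=i\mid X=x)&=\frac{1-\theta}{J}\{1+e_i^\top\psi(x'/R)\},&&1\le i\le J,\\
P(Y=(j,\pm)\mid X=x)&=\frac{\theta}{2d}(1\pm\sin x_j),&&k<j\le d,
\end{aligned}
$$

and give the remaining probability $\theta k/d$ to one further category. For $f\in\mathfrak U$,

$$
\mu_f(x)=\text{constant}+b_f^\top\psi(x'/R)+\sum_{j>k}a_{f,j}\sin x_j,
\qquad b_f=\frac{1-\theta}{J}\sum_{i=1}^J f(i)e_i.
$$

The coefficients $a_{f,j}$ range freely over $[-\theta/d,\theta/d]$, independently of $b_f$. For small $\sigma$ the first three derivatives of $\mu_f$ are bounded by 1, so (C2) holds.

To bound the signal, fix a unit vector $v=(v',v'')$. Take $f(i)=\operatorname{sign}(e_i^\top v')$ and let $\phi_1=\partial_v\{b_f^\top\psi(x'/R)\}$. For $|x|<r$,

$$
\phi_1(x)=b_f^\top v'/R\ge\sigma|v'|/(1-\theta).
$$

Hence $\|\phi_1\|\ge\sigma|v'|$ as soon as $P(|X|<r)\ge(1-\theta)^2$.

If $v''\ne0$, choose $j>k$ maximizing $|v_j|$ and put $\phi_2(x)=(\theta/d)v_j\cos x_j$. Otherwise put $\phi_2=0$. Since $E\cos^2X_j>0$, we have $\|\phi_2\|\ge\sigma|v''|$ for small $\sigma$, uniformly in $v$. Each of $\phi_1\pm\phi_2$ equals $\partial_v\mu_f$ for some $f\in\mathfrak U$, and one of them has squared norm at least $\|\phi_1\|^2+\|\phi_2\|^2\ge\sigma^2$. Thus $s\ge\sigma$.

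Finally, given $F\in\mathfrak U^m$, choose a unit vector $v'\in\mathbb R^{m+1}$ orthogonal to $b_{f_1},\ldots,b_{f_m}$, and let $v=(v',0)$. Then (2) holds. The bounds on $\lambda(F)$ and $\Delta(F)$ follow because $|\nabla\mu_f|\le1$ and $|\mu_f|\le1$. $\square$

## 4. Affine and separable subspaces

To show that no regression is worse than this one, we need to understand why every ensemble of size $m$ might miss a direction. The conditional means need not be affine in the missed directions jointly.

**Example 4.1** (Cross products). For $a\in\mathbb R^3$, the function $(x,x')\mapsto a^\top(x\times x')$ on $\mathbb R^6$ is constant along $(a,0)$ and $(0,a)$. These functions form a linear space in which every member misses some direction. The missed directions span $\mathbb R^6$, and yet no nonzero member is affine.

We shall nevertheless find a subspace on which all the conditional means are affine and which is large enough for our purpose. The argument is given over a general field, since this will allow us to apply it to directions that are only approximately missed.

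Let $\mathbb K$ be a field containing $\mathbb R$, and let $V$ and $\mathcal H$ be vector spaces over $\mathbb K$. For $u,v\in\mathbb K^d$ and $f\in V$, let $D_vf\in\mathcal H$ be bilinear in $(v,f)$. Let $D_{u,v}f\in\mathcal H$ be trilinear, and symmetric in $u,v$. These maps stand for first and second derivatives. We assume only that

$$
D_vh=D_wg\quad\Longrightarrow\quad D_{u,v}h=D_{u,w}g\ \text{ for all }u. \tag{3}
$$

In particular, $D_vh=0$ implies $D_{u,v}h=0$. Put

$$
N(g_1,\ldots,g_k)=\{v:D_vg_1=\cdots=D_vg_k=0\},\qquad
\nu_k=\min_{g_1,\ldots,g_k}\dim N(g_1,\ldots,g_k),
$$

with $\nu_0=d$.

**Definition 4.1.** A subspace $U\subseteq\mathbb K^d$ is *affine* if $D_{u,v}f=0$ for all $u,v\in U$ and $f\in V$. It is *separable* if it is affine and there is one $a\in\mathcal H$ such that $D_vf\in\mathbb Ka$ for all $v\in U$ and $f\in V$.

By a polynomial on a vector space we mean a polynomial in finitely many linear functionals. Since $\mathbb K$ is infinite, a product of nonzero polynomials is nonzero. Consequently, the points where a nonzero polynomial does not vanish span the space. A lower bound on a rank that holds at one point continues to hold wherever a suitable minor is nonzero. It follows that there are *generic* families $g_0,\ldots,g_q$ of any finite size, meaning that the null space of every $k$ members has dimension $\nu_k$.

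The first assertion of the next lemma is the perturbation argument of Flanders (1962). It is a basic tool in the theory of locally linearly dependent operators; see de Seguins Pazzis (2013).

**Lemma 4.1.** *Let $\Pi$ be a subspace of $\mathbb K^d$, and suppose that $g\in V$ minimizes $\dim\{\Pi\cap N(g)\}$. For every $v\in\Pi\cap N(g)$ and $h\in V$ there is $w\in\Pi$ with $D_vh=D_wg$. In particular, $N(g)$ is affine whenever $\dim N(g)=\nu_1$.*

*Proof.* Choose $w_1,\ldots,w_k\in\Pi$ such that the $D_{w_i}g$ form a basis of $\{D_wg:w\in\Pi\}$. If $D_vh$ lies outside this space, then

$$
D_{w_1}(g+th),\ \ldots,\ D_{w_k}(g+th),\ D_vh
$$

are independent at $t=0$, and hence at some $t\ne0$. Since $D_v(g+th)=tD_vh$, the element $g+th$ has larger rank on $\Pi$ than $g$, which is impossible.

For the last assertion take $\Pi=\mathbb K^d$. If $u,v\in N(g)$, then (3) gives $D_{u,v}h=D_{u,w}g=D_{w,u}g=0$. $\square$

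**Theorem 4.1.** *Suppose that $\nu_q>0=\nu_{q+1}$ for some $q\ge1$. Then there is an affine subspace of dimension 1. If $q\ge2$ or $d\le4$, there is either a separable subspace of dimension $q+1$ or an affine subspace of dimension $\max(2q,3)$.*

*Proof.* Fix a generic family $g_0,\ldots,g_q$. Each $N(g_i)$ is affine by Lemma 4.1, which proves the first assertion.

Put $\delta_k=\nu_{k-1}-\nu_k$. Take two subfamilies of size $k$ with $k-1$ members in common. Their null spaces lie in a space of dimension $\nu_{k-1}$ and meet in dimension $\nu_{k+1}$. Hence $2\nu_k-\nu_{k+1}\le\nu_{k-1}$, and so

$$
\delta_1\ge\cdots\ge\delta_{q+1}=\nu_q,\qquad \nu_1=\delta_2+\cdots+\delta_{q+1}. \tag{4}
$$

*Case 1: $\nu_q\ge2$.* By (4), $\nu_1\ge2q$. If $q\ge2$, the space $N(g_0)$ is large enough.

If $q=1$ and $d\le4$, then $N(g_0)\cap N(g_1)=0$ forces $d=4$ and $\nu_1=2$. Every $h$ with $N(g_0,h)=0$ satisfies $\mathbb K^4=N(g_0)\oplus N(h)$. Since $N(g_0)$ is affine, (3) gives $D_{u,v}h=0$ for all $u,v$. Such $h$ span $V$, so $\mathbb K^4$ is affine.

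From now on assume that $\nu_q=1$. Let $v_i$ span $N(g_j:j\ne i)$. Since $\nu_{q+1}=0$, the elements $a_i=D_{v_i}g_i$ are nonzero, and so $v_0,\ldots,v_q$ are independent. For $i\ne j$, let $\Pi_{ij}=\operatorname{span}(v_i,v_j)$.

*Case 2: $N(h)\cap\Pi_{ij}\ne0$ for all $h$ and all $i\ne j$.* Apply Lemma 4.1 to $\Pi_{ij}$ and $g_j$. It gives $D_{v_i}h\in\mathbb Ka_j$ for every $h$. Taking $h=g_i$ shows that all the $a_j$ are proportional.

Given $i,l$ and $h$, choose $j\ne i$. We can write $D_{v_l}h=D_{tv_j}g_j$ for some scalar $t$. By (3),

$$
D_{v_i,v_l}h=tD_{v_j,v_i}g_j=0.
$$

Thus $\operatorname{span}(v_0,\ldots,v_q)$ is separable.

If Case 2 does not apply, then $N(h)\cap\Pi=0$ for some $h$ and for one of the planes $\Pi=\Pi_{ij}$. Call any such $h$ *transversal*. The transversal elements include all points at which a certain nonzero polynomial does not vanish, so they span $V$.

*Case 3: a transversal element exists and $q\ge2$.* Relabel so that $\Pi=\Pi_{12}$. This plane is a proper subspace of $N(g_j:j\ne1,2)$. Otherwise these $q-1$ elements and a transversal element would have trivial null space, contrary to $\nu_q>0$. Therefore $\nu_{q-1}\ge3$ and $\delta_q\ge2$. By (4), either $\nu_1\ge2q$ and we are done, or $\nu_1=2q-1$ and $\delta_2=2$.

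In the latter situation let $h$ be transversal. Since $\Pi\subseteq N(g_0)$ and $\dim N(g_0,h)\ge\nu_1-2$, we have

$$
N(g_0)=\Pi\oplus N(g_0,h).
$$

By (3), $D_{v_0,u}h=0$ for $u\in N(g_0,h)$. The same holds for $u=v_0,v_1,v_2$, because $v_0,v_1\in N(g_2)$ and $v_0,v_2\in N(g_1)$, and both spaces are affine. Hence $D_{v_0,u}h=0$ for all $u\in N(g_0)\oplus\mathbb Kv_0$. By linearity this extends to every $h\in V$. Thus $N(g_0)\oplus\mathbb Kv_0$ is affine, and its dimension is $2q$.

*Case 4: a transversal element exists, $q=1$ and $d\le4$.* Choose $d-1$ linear functionals on $\mathcal H$ whose composition with $v\mapsto D_vf$ has rank $d-1$ for both $f=g_0$ and $f=g_1$. Let $z(f)\in\mathbb K^d$ be the vector of signed maximal minors of this $(d-1)\times d$ matrix. Then $z$ is a polynomial map, and $z(f)$ spans $N(f)$ whenever it is nonzero. We claim that the span of the range of $z$ is affine.

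Fix a linear functional $\ell$ on $\mathcal H$, and put $S_f(u,v)=\ell(D_{u,v}f)$. By Lemma 4.1 and (3), for all $f,g$,

$$
S_f(z(g),z(g))=0,\qquad S_g(z(g),\cdot)=0. \tag{5}
$$

We must show that the polynomial $p(f,g,h)=S_f(z(g),z(h))$ is zero. If it is not, choose $f,g,h$ such that $p(f,g,h)p(h,f,g)\ne0$ and $z(f+g)\ne0$.

Then $z(f)$ and $z(g)$ span a plane, and they span its only two isotropic lines for $S_h$. The vector $z(f+g)$ is isotropic by (5). It lies on neither line, since $N(f,g)=0$. The three vectors therefore span a three-dimensional space. By (5) and the identity $S_f=S_{f+g}-S_g$, the form $S_f$ vanishes on that space.

Since $d\le4$, the quadratic form of $S_f$ vanishes on a hyperplane, so it is a product $\ell_1\ell_2$ of linear forms. By (5), $(\ell_1\circ z)(\ell_2\circ z)=0$, and so one of these two polynomials is zero. This gives $p(f,g,h)=0$, a contradiction, and the claim follows.

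Finally, choose a transversal $h$ with $z(h)\ne0$. The vectors $z(g_0)$ and $z(g_1)$ span $\Pi$, and $z(h)\notin\Pi$. Together they span an affine subspace of dimension 3. $\square$

## 5. The tail law

For $1\le m<d$, define

$$
\kappa=\begin{cases}c_{m+1},&m\ge2\text{ or }d\le4,\\ 1,&m=1\text{ and }d\ge5.\end{cases}
$$

We first work with the unweighted gradient matrix on a ball,

$$
M_R(F)=\sum_{l=1}^m\int_{B_R}\nabla\mu_{f_l}(x)\nabla\mu_{f_l}(x)^\top\,dx.
$$

By Theorem 3.1, this matrix can be singular for every $F$ when $R=(c_{m+1}-\varepsilon)/\sigma$. The next theorem shows that just beyond the radius $\kappa/\sigma$ it can always be made nonsingular, with only a polynomial loss. The proof treats quantities smaller than every power of $\sigma$ as zero, using the field of asymptotic numbers of Robinson (1973). We include its construction.

**Theorem 5.1.** *Let $1\le m<d$ and $\varepsilon>0$. There is a constant $C$ such that, for $\sigma\le1/C$ and $R=(\kappa+\varepsilon)/\sigma$, every regression in $\mathcal R(\sigma)$ has an ensemble $F\in\mathfrak U^m$ with $\lambda_{\min}\{M_R(F)\}\ge\sigma^C$.*

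*Proof.* Suppose not. Then there are $\sigma_n\le1/n$ and regressions in $\mathcal R(\sigma_n)$ such that, with $R_n=(\kappa+\varepsilon)/\sigma_n$, the $n$th regression satisfies

$$
\lambda_{\min}\{M_{R_n}(F)\}<\sigma_n^{\,n}\qquad\text{for all }F\in\mathfrak U^m. \tag{6}
$$

*Step 1: the field.* Fix a nonprincipal ultrafilter on the positive integers. Say that a statement holds *for most $n$* if the set where it holds belongs to the ultrafilter. A real sequence $(a_n)$ is *moderate* if, for some $k$, we have $|a_n|\le\sigma_n^{-k}$ for most $n$. It is *negligible* if, for each $k$, we have $|a_n|\le\sigma_n^k$ for most $n$.

Let $\mathbb K$ be the ring of moderate sequences modulo the negligible ones. If $(a_n)$ is not negligible, then for some $k$ we have $|a_n|>\sigma_n^k$ for most $n$, so its reciprocal is moderate. Thus $\mathbb K$ is a field, and it contains $\mathbb R$.

Let $V$ consist of the sequences $(f_n)$ of measurable functions of the $n$th response that have moderate supremum norm. Let $\mathcal H$ consist of the sequences of continuous functions on $B_{R_n}$ that have moderate supremum norm. In both spaces, identify two sequences when their difference has negligible supremum norm. These are vector spaces over $\mathbb K$. Let $D_vf$ and $D_{u,v}f$ be the classes of $(\partial_{v_n}\mu_{f_n})$ and $(\partial_{u_n}\partial_{v_n}\mu_{f_n})$. They are well defined by (C2).

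*Step 2: the hypotheses of Theorem 4.1.* For $0<t\le1\le R$, every point of $B_R$ lies in a ball of radius $t$ contained in $B_R$. Taylor expansion and averaging on that ball give, with all norms taken on $B_R$,

$$
\|\nabla\phi\|_\infty\le2t^{-1}\|\phi\|_\infty+2t\|\nabla^2\phi\|_\infty, \tag{7}
$$

$$
\|\phi\|_\infty\le Ct^{-d/2}\|\phi\|_{L^2(dx)}+2t\|\nabla\phi\|_\infty. \tag{8}
$$

Take $t=\sigma_n^k$ with $k$ arbitrary. By (7), a negligible sequence of functions with moderate second derivatives has negligible gradient. Together with (C2), this proves (3).

Any $m$ elements of $V$ can be rescaled so that their representatives lie in $\mathfrak U$. By (6), there are unit vectors $v_n$ along which the derivatives of all $m$ conditional means are negligible in $L^2(B_{R_n},dx)$. By (8), they are negligible in supremum norm. Hence $\nu_m>0$.

Next, (C1) and (C2) imply that, for each fixed $\theta>0$,

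$$
\sup_{f\in\mathfrak U}E\big[|\nabla\mu_f(X)|^2\,1\{|X|>\theta R_n\}\big]\quad\text{is negligible}. \tag{9}
$$

Let $v\in\mathbb K^d$ be nonzero, and rescale it so that $|v_n|=1$. Choose $f_n\in\mathfrak U$ with $\|\partial_{v_n}\mu_{f_n}\|\ge\sigma_n/2$. By (9), $D_vf\ne0$. Any nonzero null space can therefore be reduced by adding one element, so $\nu_d=0$. Thus Theorem 4.1 applies for some $q\ge m$.

*Step 3: positivity.* Let $U\subseteq\mathbb K^d$ be affine, of dimension $k\ge1$. Apply the Gram–Schmidt process to representatives of a basis. Each residual represents a nonzero element of $U$, so the reciprocal of its length is moderate. We obtain real $d\times k$ matrices $W_n$ with orthonormal columns, whose classes form a basis of $U$.

From here on we suppress $n$. The letter $\eta$ denotes negligible quantities that do not depend on $x$, and inequalities are understood to hold for most $n$.

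Fix $0<\theta<1$ and unit vectors $e_1,\ldots,e_J\in\mathbb R^k$, all independent of $n$. The map $f\mapsto\|\partial_v\mu_f\|$ is convex and continuous in supremum norm, and $\mathfrak U$ is the closed convex hull of its $\pm1$-valued members. We can therefore choose $\pm1$-valued functions $f_i$ such that

$$
\phi_i=\partial_{We_i}\mu_{f_i}\quad\text{satisfies}\quad\|\phi_i\|\ge(1-\theta)\sigma. \tag{10}
$$

The functions $f_i$ partition the range of the response into $2^J$ cells $A_j$, some possibly empty. Put $\pi_j(x)=P(Y\in A_j|X=x)$ and $b_j(x)=W^\top\nabla\pi_j(x)$. Then, for suitable signs $\xi_{ij}$,

$$
\phi_i(x)=\sum_j\xi_{ij}\,e_i^\top b_j(x). \tag{11}
$$

Let $r=(1-\theta)R$, let $x\in B_{\theta R}$, and let $u$ be a unit vector in the column space of $W$. Since $U$ is affine, Taylor's formula gives

$$
0\le\pi_j(x+ru)\le\pi_j(x)+r\,\partial_u\pi_j(x)+\eta.
$$

Minimizing over $u$ yields $r|b_j(x)|\le\pi_j(x)+\eta$. The $\pi_j(x)$ sum to 1, and the number of cells is fixed. Therefore

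$$
\sum_j|b_j(x)|\le r^{-1}+\eta,\qquad x\in B_{\theta R}. \tag{12}
$$

*Step 4: two bounds on the radius.* First let $e_1,\ldots,e_k$ be the standard basis. By (11) and the triangle inequality in $\mathbb R^k$, we have $\{\sum_i\phi_i(x)^2\}^{1/2}\le\sum_j|b_j(x)|$. Combining this with (9), (10) and (12) gives

$$
k(1-\theta)^2\sigma^2\le r^{-2}+\eta.
$$

Multiply by $r^2$, take the limit along the ultrafilter, and then let $\theta\to0$. Since $\sigma R=\kappa+\varepsilon$, we obtain

$$
\kappa+\varepsilon\le k^{-1/2}\quad\text{if there is an affine subspace of dimension }k. \tag{13}
$$

Now suppose that $U$ is separable, and take the $e_i$ from Lemma 3.1. There are a continuous scalar function $a$ and constant vectors $\beta_j$ such that $|b_j(x)-a(x)\beta_j|\le\eta$ on $B_R$. Let $x^*$ maximize $|a|$ on $B_{\theta R}$. By (9), (10) and (11),

$$
(1-\theta)\sigma\le\max_{B_{\theta R}}|\phi_i|+\eta\le\sum_j|e_i^\top b_j(x^*)|+\eta.
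$$

Averaging over $i$ and using (12), we get $(1-\theta)\sigma\le(c_k+\theta)/r+\eta$. The same passage to the limit gives

$$
\kappa+\varepsilon\le c_k\quad\text{if there is a separable subspace of dimension }k. \tag{14}
$$

If $m\ge2$ or $d\le4$, then Theorem 4.1, (13), (14) and Lemma 3.1(2) yield $\kappa+\varepsilon\le c_{q+1}\le c_{m+1}=\kappa$. In the remaining case, (13) with $k=1$ yields $\kappa+\varepsilon\le1=\kappa$. Both conclusions are false, and the theorem follows. $\square$

The spherical average behind (14) is the one that identifies $1/c_k$ as the absolutely summing constant of Euclidean space [Gordon (1969)]. We now return from $M_R$ to the OPG and MAVE criteria.

**Lemma 5.1.** *Suppose that (C2) holds and that $\lambda_{\min}\{M_R(F)\}\ge\tau$, where $R\ge2$ and $0<\tau\le1$. Then both $\lambda(F)$ and $\Delta(F)$ are at least $(\tau/R)^C\underline\rho(R+1)$.*

*Proof.* The matrix $M(F)-\underline\rho(R)M_R(F)$ is positive semidefinite, which gives the bound for $\lambda(F)$.

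Fix a unit vector $v$. For some $l$ and some $x_0\in B_R$,

$$
|\partial_v\mu_{f_l}(x_0)|\ge\beta:=\{\tau/(m\operatorname{vol}B_R)\}^{1/2}.
$$

Consider a cube centered at $x_0$, with one edge parallel to $v$ and side $t=\beta/\{\sqrt d\,L(R+2)^L\}$. It lies in $B_{R+1}$. By (C2), on this cube $\partial_v\mu_{f_l}$ has constant sign and absolute value at least $\beta/2$. On each segment crossing the cube parallel to $v$, the squared $L^2$ distance from $\mu_{f_l}$ to the constants is therefore at least $\beta^2t^3/48$. Hence, for every measurable $\phi$,

$$
E\{\mu_{f_l}(X)-\phi(Q_vX)\}^2\ge\underline\rho(R+1)\,\beta^2t^{d+2}/48. \qquad\square
$$

We can now state the main result.

**Theorem 5.2.** *Let $1\le m<d$ and $0<\varepsilon<c_{m+1}$. There is a constant $C$ such that, for $\sigma\le1/C$,*

$$
\sigma^C\,\underline\rho\Big(\frac{\kappa+\varepsilon}{\sigma}\Big)\ \le\ \Lambda_m(\sigma)\ \le\ 4m\,P\Big(|X|>\frac{c_{m+1}-\varepsilon}{\sigma}\Big), \tag{15}
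$$

*and the same bounds hold for $\Delta_m(\sigma)$. If (C3) holds, and $m\ge2$ or $d\le4$, then*

$$
\lim_{\sigma\to0}\sigma^\alpha\log\Lambda_m(\sigma)=\lim_{\sigma\to0}\sigma^\alpha\log\Delta_m(\sigma)=-\gamma\,c_{m+1}^{\,\alpha}. \tag{16}
$$

*Proof.* The upper bounds come from Theorem 3.1. For the lower bounds, apply Theorem 5.1 with $\varepsilon/2$ in place of $\varepsilon$, and then Lemma 5.1. Under (C3), both $\log\underline\rho(r)$ and $\log P(|X|>r)$ are asymptotic to $-\gamma r^\alpha$. Letting $\sigma\to0$ and then $\varepsilon\to0$ proves (16). $\square$

For a normal predictor, (16) gives (1). For a bounded predictor, (15) shows that the guarantee is exactly zero once $\sigma$ is small.

For comparison, assume (C3) and let $F\in\mathfrak U^d$ be the ensemble of Theorem 2.1. Take $R=\{A\log(1/\sigma)\}^{1/\alpha}$. If the constant $A$ is large enough, the contribution of $\{|X|>R\}$ to $M(F)$ has norm at most $\sigma^2/(8d)$ for small $\sigma$. Hence

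$$
\lambda_{\min}\{M_R(F)\}\ge\frac{\sigma^2}{8d\sup\rho},\qquad \underline\rho(R+1)\ge\sigma^C. \tag{17}
$$

By Lemma 5.1, $\Delta_d(\sigma)\ge\sigma^C$. So both criteria pass from exponential to polynomial size exactly at $m=d$.

## 6. Random ensembles and order determination

The ensemble in Theorem 5.1 depends on the regression. For a categorical or already sliced response, random scores attain the same bound with no knowledge of the regression.

We use the following inequality of Brudnyi and Ganzburg (1973). If $p$ is a polynomial of degree at most $D$, if $\Gamma\subset\mathbb R^N$ is a convex body, and if $A\subseteq\Gamma$ is measurable with positive volume, then

$$
\sup_\Gamma|p|\le(4N\operatorname{vol}\Gamma/\operatorname{vol}A)^D\sup_A|p|. \tag{18}
$$

**Theorem 6.1.** *Let $1\le m<d$ and $\varepsilon>0$. There is a constant $C$ with the following property. Let $\sigma\le1/C$ and $0<\delta<1$, and consider a regression in $\mathcal R(\sigma)$ whose response takes $K$ values. Draw the $mK$ scores $f_l(y)$ independently and uniformly from $[-1,1]$. Then, with probability at least $1-\delta$,*

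$$
\min\{\lambda(F),\Delta(F)\}\ge(\delta\sigma/K)^C\,\underline\rho\{(\kappa+\varepsilon)/\sigma\}.
$$

*Proof.* Let $R=(\kappa+\varepsilon/2)/\sigma$. The function $p(F)=\det M_R(F)$ is a nonnegative polynomial of degree at most $2d$ on $[-1,1]^{mK}$. By Theorem 5.1, its supremum is at least $\sigma^C$. Applying (18) to a sublevel set gives

$$
P\big[p(F)\le\{\delta/(4mK)\}^{2d}\sup p\big]\le\delta.
$$

By (C2), every eigenvalue of $M_R(F)$ is at most $\sigma^{-C}$. Outside the displayed event, the smallest eigenvalue is therefore at least $(\delta\sigma/K)^C$. Lemma 5.1 completes the proof. $\square$

So far the loss has been measured through two particular criteria. When the response is coarsened, the same loss applies to every statistical procedure.

A *coarsening with $H$ levels* is a variable $Z\in\{1,\ldots,H\}$ generated from $Y$ by a fixed rule, possibly with independent randomization. Division into $H$ fixed slices is an example. Consider tests of the hypothesis $\dim\mathcal S_{Z|X}<d$ based on $n$ independent copies of $(X,Z)$, with $\rho$, $L$ and $\sigma$ known. Let $n_H(\sigma)$ be the least $n$ for which some test has both of the following properties.

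1. It rejects with probability at most $1/4$ whenever $X$ has density $\rho$ and $\dim\mathcal S_{Z|X}<d$.
2. Every regression in $\mathcal R(\sigma)$ has a coarsening with $H$ levels under which it rejects with probability at least $3/4$.

**Theorem 6.2.** *Suppose that (C3) holds. If $3\le H\le d$, or if $H=2\le d\le4$, then*

$$
\lim_{\sigma\to0}\sigma^\alpha\log n_H(\sigma)=\gamma\,c_H^{\,\alpha}.
$$

*If $H>d$, then $n_H(\sigma)\le\sigma^{-C}$ for small $\sigma$.*

*Proof.* Put $m=H-1$. For the lower bound, take the regression of Theorem 3.1 and any coarsening. Let $f_l(y)=P(Z=l|Y=y)$ for $l\le m$. By (2), there is a unit vector $v$ such that the conditional distributions of $Z$ at $x$ and at $Q_vx$ agree for $|x|\le r$.

Define a second joint distribution by using, at every $x$, the conditional distribution at $Q_vx$. It satisfies the null hypothesis. The total variation distance between the two samples is at most $nP(|X|>r)$, and a test with the required properties makes this distance at least $1/2$. Thus

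$$
n_H(\sigma)\ge\big[2P\{|X|>(c_H-\varepsilon)/\sigma\}\big]^{-1}. \tag{19}
$$

For the upper bound, suppose that $R\ge2$ and $0<\tau\le1$ are such that every regression in $\mathcal R(\sigma)$ has an $F\in\mathfrak U^m$ with $\lambda_{\min}\{M_R(F)\}\ge\tau$. Use the coarsening

$$
P(Z=l\mid Y)=\{1+f_l(Y)\}/(2m),\qquad l\le m,
$$

with the remaining probability on level $H$.

Let $\chi$ be a smooth probability density supported in $B_1$, and let $\chi_t=t^{-d}\chi(\cdot/t)$ for $0<t\le1$. Define

$$
\hat G_l(x)=\frac1n\sum_{i=1}^n\frac{1\{Z_i=l\}\,\nabla\chi_t(x-X_i)}{\rho(X_i)},\qquad l\le m.
$$

Its expectation is $G_l=\nabla(\chi_t*\pi_l)$, where $\pi_l(x)=P(Z=l|X=x)$. Under both hypotheses,

$$
E\sum_l\int_{B_R}|\hat G_l-G_l|^2\,dx\le\frac{CR^dt^{-d-2}}{n\,\underline\rho(R+1)}. \tag{20}
$$

The functional

$$
T(G)=\min_{|v|=1}\Big\{\sum_l\int_{B_R}(v^\top G_l)^2\,dx\Big\}^{1/2}
$$

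is 1-Lipschitz for the $L^2$ norm appearing in (20). Under the null hypothesis, all the $\pi_l$ agree almost everywhere with functions of $Q_vx$ for a common $v$, so $T(G)=0$.

Under the alternative, $T(\nabla\pi_1,\ldots,\nabla\pi_m)\ge\sqrt\tau/(2m)$, while $|G_l-\nabla\pi_l|\le tL(R+2)^L$ on $B_R$. Taking $t=(\tau/R)^C$ with $C$ large makes $T(G)\ge\sqrt\tau/(4m)$. Reject when $T(\hat G)>\sqrt\tau/(8m)$. By (20) and Markov's inequality, both error probabilities are at most $1/4$ once

$$
n\ge(R/\tau)^C/\underline\rho(R+1). \tag{21}
$$

If $H\le d$, Theorem 5.1 allows $R=(c_H+\varepsilon)/\sigma$ and $\tau=\sigma^C$. The limit then follows from (19), (21) and (C3). If $H>d$, use only $d+1$ levels and insert (17) in (21). $\square$

## 7. Discussion

Yin and Li (2011) point to the choice of ensemble size as an important issue. The results above give a worst-case answer. An ensemble of $d$ well chosen transformations keeps the signal up to a factor depending only on $d$. With one transformation fewer, all the evidence for some direction can lie beyond a radius of order $1/\sigma$. For a normal predictor the best small ensemble still has positive signal, but the signal can be exponentially small. Exhaustiveness alone is therefore a weak assurance.

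Theorem 6.2 puts the familiar requirement of at least $d+1$ slices on a different footing. For sliced inverse regression the requirement is a rank constraint, and forward regression methods are not subject to that constraint. Yet the same threshold separates polynomial from exponential worst-case sample size for all procedures. The lower bound holds even when the coarsening is tailored to the regression and the reduced predictor and its density are known. The matching test uses this knowledge. Its role is to identify the exponent, and we do not propose it as a practical method.

The lower bounds of Section 5 concern the best ensemble, and Theorem 6.1 concerns random scores. They do not extend to members of an arbitrary characterizing family. For example, if $Y$ is the sum of $X$ and independent normal noise, then $E(e^{\iota t^\top Y}|X)$ depends only on $t^\top X$. Fewer than $d$ frequencies then miss a direction entirely.

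Two points remain open. For $m=1$ and $d\ge5$, Theorem 5.2 places the critical radius between $(2/\pi)/\sigma$ and $1/\sigma$, and we have not determined its exact value. Also, the proof of Theorem 5.1 gives no explicit value for the exponent $C$. This does not affect (16), but an explicit exponent would be needed to treat predictors with polynomial tails.
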